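\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\bbn}{[b]^n}
\newcommand{\RW}{\mathsf{RW}}
\newcommand{\NS}{\mathsf{NS}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{Learning Unions of Arbitrary Rectangles from a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
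We study unions of rectangles over $\bbn$, with $b$ and $n$ both large, for a learner who cannot ask queries and only watches a labelled random walk that resamples one coordinate per step. Under every product distribution, unknown to the learner, we give $\poly(n,s,\log b,1/\eps)$-time algorithms for:
\begin{itemize}
\item Unions of $s$ rectangles of \emph{any} dimension, and $s$-way \textsc{Majority} of $s$-way \textsc{Or} of disjoint rectangles of any dimension.
\item $s$-way \textsc{Majority} of $O(\log(n\log b))$-way \textsc{Parity} of basic $b$-literals.
\item Agnostic learning, to error $\opt+\eps$, of unions of $s$ disjoint rectangles and of size-$s$ decision trees with interval tests.
\end{itemize}
For polynomially many rectangles, At\i c{\i} and Servedio required membership queries, the uniform distribution, and dimension $O(\frac{\log(n\log b)}{\log\log(n\log b)})$. Roch's random walk algorithm requires constant $b$. Our algorithms work even from independent pairs of examples that share each coordinate with probability $\rho\le1/2$. The exponent of $s$ is then $O(\log(1/\rho))$, which we show is optimal for statistical query algorithms. The main new tool is an inequality by which the second moments of the random restrictions of a function control its correlations across every partition of the coordinates.
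\end{abstract}

\section{Introduction}

\subsection{Motivation}

A rectangle in $\bbn=\{0,\dots,b-1\}^n$ is a conjunction of range conditions on the attributes. Unions of rectangles are to numerical attributes what DNF formulas are to Boolean ones. A point takes $n\log b$ bits to write down, so one would like to learn a union of $s$ rectangles in time $\poly(n,s,\log b)$.

At\i c{\i} and Servedio \cite{AS} achieved this under three conditions: the rectangles have low dimension, the distribution is uniform, and the learner may ask for the label of any point. The last condition is a strong one, since data are often observed rather than chosen. In this article we remove all three. Our learner watches a labelled point whose attributes are refreshed one at a time, and it has no influence on what it sees.

\subsection{Previous results}

Earlier work can be grouped by the access given to the learner.

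\begin{description}
\item[Queries:] Jackson's Harmonic Sieve \cite{Jac} learns DNF under the uniform distribution in polynomial time. Its extension to unions of rectangles has running time exponential in $b$. Beimel and Kushilevitz \cite{BK} exactly learn unions of rectangles that are disjoint, or $O(\log n)$ in number, or of constant dimension. Writing $N=n\log b$, the Generalized Harmonic Sieve of \cite{AS} learns in time $\poly(N)$ any $\poly(N)$-way \textsc{Majority} of rectangles, of disjoint unions of rectangles, or of \textsc{Parity} gates over $b$-literals, provided that the dimension or bottom fan-in is $O(\log N/\log\log N)$. For unions of $\poly(\log N)$ rectangles, \cite{AS} allows dimension slightly below $\log^2N$. On the Boolean cube, queries also give agnostic learning of decision trees \cite{GKK} and, for inverse polylogarithmic excess error, of DNF \cite{Ghe}.

\item[Random walks:] Bshouty, Mossel, O'Donnell and Servedio \cite{BMOS} learn DNF in polynomial time from a uniform random walk on $\{0,1\}^n$, and also from correlated pairs of examples. Jackson and Wimmer \cite{JW} treat a more general walk on the Boolean cube. Closest to our work is that of Roch \cite{Roch}, who extends \cite{BMOS} to unions of rectangles under the uniform distribution for constant $b$. His algorithm relies on Jackson's Fourier bound and enumerates all $(b-1)^{|I|}$ characters with a given support $I$ of logarithmic size. It does not give a polynomial bound when $b$ grows.

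\item[Independent examples:] Polynomial regression applies to arbitrary product distributions \cite{BOW,HY}. No polynomial-time algorithm is known for unions of rectangles in this model, even for $b=2$ and the uniform distribution.
\end{description}

\subsection{Our techniques and results}

The models and classes are defined in Section~\ref{sec:prelim}. Throughout, $\mu$ is an arbitrary product distribution on $\bbn$ that is not known to the learner, and error is measured under $\mu$. Our main result is the following.

\begin{theorem}\label{thm:main}
Unions of $s$ rectangles of arbitrary dimension can be learned from a random walk in time $\poly(n,s,\log b,1/\eps,\log(1/\delta))$. The same holds for $s$-way \textsc{Majority} of $s$-way \textsc{Or} of disjoint rectangles. The length of the walk does not depend on $b$.
\end{theorem}

A membership oracle can simulate the uniform walk, so Theorem~\ref{thm:main} contains all three results on rectangles in \cite{AS}. For parities of basic literals we dispense with the queries and also with the $\log\log$ factor in the fan-in.

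\begin{theorem}\label{thm:parity}
The class of $s$-way \textsc{Majority} of $r$-way \textsc{Parity} of basic $b$-literals can be learned from a random walk in time $\poly(n,s,2^r,\log b,1/\eps,\log(1/\delta))$. This is polynomial for $r=O(\log(n\log b))$.
\end{theorem}

The parity theorem of \cite{AS} also allows non-basic $b$-literals. We can handle those only in time polynomial in $b$ rather than $\log b$, so that case of their theorem is not subsumed.

For some classes nothing need be assumed about the labels.

\begin{theorem}\label{thm:agnostic}
Let $\mathfrak C$ consist of the unions of $s$ disjoint rectangles, the decision trees with $s$ leaves whose nodes test basic $b$-literals, and all Boolean functions of at most $\log s$ rectangles. From a random walk labelled by an arbitrary $f\colon\bbn\to\bits$, one can find in time $\poly(n,s,\log b,1/\eps,\log(1/\delta))$ a hypothesis $h$ that with probability $1-\delta$ satisfies
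\[\Pr[h\ne f]\le\min_{c\in\mathfrak C}\Pr[c\ne f]+\eps.\]
\end{theorem}

Finally we determine how much correlation between examples is needed. The oracle $\NS_\rho$ supplies independent labelled pairs of points that share each coordinate with probability $\rho$. The case $\rho=0$ is that of independent examples.

\begin{theorem}\label{thm:pairs}
Let $0<\rho\le1/2$.
\begin{enumerate}
\item[(a)] The learning guarantees of Theorems~\ref{thm:main} and~\ref{thm:agnostic} can be achieved from $\NS_\rho$ in time $\poly(n,\log b,\log(1/\delta))\cdot(2s/\eps)^{O(\log(1/\rho))}$.
\item[(b)] Let $b=2$, let $\mu$ be uniform, and let $s=2^k$ with $1\le k\le\rho^2n$. Suppose an algorithm learns unions of $s$ rectangles to error $1/4$ with probability $2/3$, using $m$ statistical queries of tolerance $t\le1$ to $\NS_\rho$. Then $(m+1)/t^2=\Omega(s^{\log(1/\rho)})$.
\end{enumerate}
\end{theorem}

The algorithms of \cite{Jac,AS,BMOS,Roch} use a Fourier character as a weak hypothesis. For high-dimensional rectangles a useful character need not exist (Example~\ref{ex:fourier}). We instead pass through the coordinates in order, maintaining a low-dimensional \emph{space} of functions of the coordinates seen so far. Such a sweep is a known device. It underlies the tensor-train decomposition \cite{Ose} and the tomography of matrix product states \cite{Cra}, and Bakshi \emph{et al.}\ \cite[Appendix B]{BBK} analysed it in the agnostic setting.

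The difficulty is to decide what to keep at step $i$. The natural test, as in the algorithm of Kushilevitz and Mansour \cite{KM}, uses two points that are independent in the first $i$ coordinates and equal in the rest. For $i$ near $n/2$, a random walk of polynomial length essentially never resamples just those coordinates. We use instead the second-moment form $Q$ of the \emph{random restrictions} of the target. This form has trace at most $1$ and can be estimated from correlated pairs. Our key inequality, Lemma~\ref{lem:key}, shows that $Q$ controls the correlations of a \emph{smoothed} target across every partition of the coordinates. The smoothing can then be undone on the side of the rectangle, at a cost that depends on the rectangle's measure and not on its dimension.

\subsection{Organization}

Section~\ref{sec:prelim} gives definitions and tools. Section~\ref{sec:sieve} presents the Restriction Sieve, and Section~\ref{sec:learn} uses it to learn linear combinations of boxes when a suitable grid is given. Section~\ref{sec:grid} constructs the grid from data. Section~\ref{sec:apps} derives the four theorems above.

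\section{Preliminaries}\label{sec:prelim}

\subsection{The learning model}

Let $\mu=\mu_1\times\dots\times\mu_n$ be a distribution on $\bbn$. Logarithms are to base $2$. A set $C\subseteq\{1,\dots,n\}$ is \emph{$a$-random} if it contains each index independently with probability $a$, and $\bar C$ is its complement. We use the two oracles of \cite{BMOS,Roch}, with $\mu$ in place of the uniform distribution.

\begin{itemize}
\item The \emph{random walk oracle} $\RW(f,\mu)$ holds a point $x$, initially arbitrary. At each call it picks a uniform index $i$, replaces $x_i$ by a fresh draw from $\mu_i$, and returns $(x,f(x))$.
\item For $0<\rho<1$, the \emph{noise sensitivity oracle} $\NS_\rho(f,\mu)$ draws $x\sim\mu$ and a $(1-\rho)$-random set $C$. It obtains $y$ from $x$ by resampling the coordinates in $C$, and returns $(x,y,C,f(x),f(y))$. Different calls are independent.
\end{itemize}

We always write $p=1-\rho$. An algorithm \emph{learns} a class if, for every $f$ in the class and all $0<\eps,\delta<1$, it outputs with probability at least $1-\delta$ a hypothesis $h\colon\bbn\to\bits$ with $\Pr_\mu[h\neq f]\le\eps$. The size parameters of the class are given to it. The hypothesis may lie outside the class. Our time bounds also cover the evaluation of $h$, which uses no oracle.

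\subsection{The functions we study}

We follow the terminology of \cite{AS}. Boolean functions take values in $\bits$, with $-1$ meaning \textsc{True}. A \emph{basic $b$-literal} is a Boolean function of one coordinate that is true on an interval of $[b]$ or on the complement of an interval. A general \emph{$b$-literal} is a basic one composed with multiplication by a unit modulo $b$. A \emph{rectangle} is an \textsc{And} of basic $b$-literals on distinct coordinates, and its \emph{dimension} is the number of these literals. An \emph{$s$-way} gate has fan-in at most $s$. Literals entering the same gate are on distinct coordinates, and a \textsc{Majority} gate takes a fixed value on ties.

All our classes are handled through one notion.

\begin{definition}
An \emph{$\ell$-box} is a set $A_1\times\dots\times A_n$ in which each $A_i\subseteq[b]$ is a union of at most $\ell$ intervals. For $W\geq1$, let $\F(\ell,W)$ be the set of functions $\sum_jc_j\one_{B_j}$, where the $B_j$ are $\ell$-boxes and $\sum_j|c_j|\le W$. For $f\colon\bbn\to\bits$ put
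\[
\opt_\mu(f;\ell,W)=\inf_{F\in\F(\ell,W)}\E_\mu[\lambda(fF)],
\qquad\text{where}\quad\lambda(t)=\max\Big\{0,\frac{1-t}2,-t\Big\}.
\]
\end{definition}

Here $\one_B$ is the $0/1$ indicator of $B$. If $fF\ge1$ everywhere then $\E[\lambda(fF)]=0$. If $F$ is Boolean then $\E[\lambda(fF)]=\Pr[F\ne f]$.

\subsection{Harmonic analysis over a product distribution}

We work with real functions in $L^2(\mu)$, with $\ip\phi\psi=\E[\phi\psi]$ and $\|\phi\|^2=\ip\phi\phi$. Let $E_i$ be the operator that averages over $x_i$. The $E_i$ are commuting orthogonal projections. They give the orthogonal decomposition $\phi=\sum_{j=0}^n\phi^{=j}$, where
\[\phi^{=j}=\sum_{|S|=j}\ \prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,\phi .\]
We write $\phi^{\le k}$ and $\phi^{>k}$ for the partial sums, and say that $\phi$ has \emph{degree at most $k$} if $\phi^{>k}=0$. For any $a\ge0$, including $a>1$, and any set $C$ of indices, define
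\[T_a=\prod_{i=1}^n\big(aI+(1-a)E_i\big),\qquad \phi_C=\Big(\prod_{i\notin C}E_i\Big)\phi .\]
Thus $\phi_C$ is the conditional expectation of $\phi$ given $x_C$. The following standard facts are immediate from the definitions (see \cite[Chapter 8]{OD}).

\begin{itemize}
\item[(F1)] $T_a\phi=\sum_ja^j\phi^{=j}$. Hence $T_a$ is self-adjoint, $T_1=I$, $T_aT_{a'}=T_{aa'}$, the norm $\|T_a\phi\|$ is nondecreasing in $a$, and $\|\phi^{>k}\|\le2^{-k}\|T_2\phi\|$.
\item[(F2)] None of these operators introduces dependence on a new coordinate. If $\phi$ and $v$ depend on disjoint sets of coordinates, then $T_a(\phi v)=(T_a\phi)(T_av)$ and $\|\phi v\|=\|\phi\|\|v\|$.
\item[(F3)] If $C$ is $a$-random, then $\E_C[\phi_C]=T_a\phi$ and $\E_C\|\phi_C\|^2=\ip\phi{T_a\phi}$.
\end{itemize}

\subsection{Additional tools: sampling and grids}\label{sec:tools}

In $\lceil n\ln(n/\eta)\rceil$ steps the walk resamples every coordinate, except with probability $\eta$. So either oracle supplies independent labelled draws from $\mu$, in the case of the walk up to total variation error $\eta$ per draw. It is therefore enough to learn with success probability $2/3$. One repeats the learner $O(\log(2/\delta))$ times with accuracy $\eps/2$, estimates the error of each hypothesis to within $\eps/4$, and keeps the best.

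The next lemma is the Dvoretzky--Kiefer--Wolfowitz inequality with a union bound.

\begin{lemma}[See \cite{DKW}]\label{lem:dkw}
Given $O(\zeta^{-2}\log(2n))$ independent draws from $\mu$, with probability $0.999$ the empirical mass of every interval on every axis $i$ is within $\zeta$ of its $\mu_i$-mass.
\end{lemma}

The reduction from pairs to walks is due to \cite{BMOS} in the uniform case. We include the extension to unknown $\mu$.

\begin{lemma}\label{lem:sim}
The results of $M$ calls to $\NS_{1/2}(f,\mu)$ can be simulated to within total variation distance $0.01$ from $\poly(n,M)$ calls to $\RW(f,\mu)$, in time $\poly(n,M,\log b)$.
\end{lemma}

\begin{proof}
Suppose first that the walk reveals the index it resamples. Wait until every coordinate has been resampled, and call the current point $x$. It has law $\mu$ and is independent of the earlier pairs. Draw $j\sim\mathrm{Bin}(n,1/2)$ and continue until exactly $j$ distinct coordinates have been resampled since $x$. Let $C$ be the set of these coordinates and $y$ the current point. Then $(x,y,C)$ has the required law. All $M$ pairs are obtained within $L=O(Mn\log(2nM))$ steps, except with probability $0.001$.

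In the actual model the index is visible whenever the point changes. Put $a_i=\mu_i(x_i)$ and $A=\sum_ia_i$. The probability that a step from $x$ picks $i$ and leaves $x$ unchanged is $a_i/n$. Using an initial part of the walk and Lemma~\ref{lem:dkw}, estimate all point masses to within $\zeta=0.001/L$, with failure probability at most $0.002$. Let $\hat a_i$ be the estimate of $a_i$ and $\hat A=\sum_i\hat a_i$. When a step leaves $x$ unchanged, declare its index to be $i$ with probability $\hat a_i/\hat A$. The true and simulated laws of a step, including its index, then have $\ell_1$ distance
\[\frac1n\sum_i\Big|a_i-\frac{A\hat a_i}{\hat A}\Big|\le\frac1n\Big(\sum_i|a_i-\hat a_i|+|\hat A-A|\Big)\le2\zeta.\]
If $\hat A=0$, then $A\le n\zeta$ and any choice of index obeys the same bound. Summing over the $L$ steps finishes the proof.
\end{proof}

\begin{definition}
A \emph{$\beta$-grid of size $q$} for $\mu$ consists, for each axis $i$, of a partition of $[b]$ into at most $q$ intervals, called \emph{cells}, together with their exact $\mu_i$-masses. Each cell must be a single point or have mass at most $\beta$. We write $H_i$ for the space of functions of $x_i$ that are constant on cells. It has the orthonormal basis $\one_c/\sqrt{\mu_i(c)}$, where $c$ ranges over the cells of positive mass.
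\end{definition}

For the uniform distribution, consecutive blocks of $\max\{1,\lfloor\beta b\rfloor\}$ points form a $\beta$-grid of size $O(1/\beta)$. The target is never assumed to be constant on cells.

We describe linear algebra over the reals, but polynomially many bits of precision suffice. Our cell masses are rationals of polynomial length. A symmetric matrix can be diagonalized in polynomial time with exponentially small backward error, which is absorbed in the sampling error. The basis functions we evaluate are products of at most $n$ matrices.

\section{The Restriction Sieve Algorithm}\label{sec:sieve}

The analysis in \cite{AS} needs a Fourier character of $\mathbb Z_b^n$ that correlates with the target under each distribution whose density is polynomially bounded. We first show that this fails for general unions of rectangles.

\begin{example}\label{ex:fourier}
Let $b=2^k$ and $n=2kb$. Divide the coordinates into groups of size $b$, indexed by $(j,\sigma)\in\{1,\dots,k\}\times\{0,1\}$. Let $Y_{j,\sigma}$ be the indicator that no coordinate of group $(j,\sigma)$ equals $0$. Let $f$ be the union of the $2^{k-1}$ rectangles $\{\prod_jY_{j,\sigma_j}=1\}$ with $\sum_j\sigma_j$ odd. Let $\mathcal D$ be the uniform distribution conditioned on $Y_{j,0}\ne Y_{j,1}$ for all $j$. This event has probability at least $(3/8)^k$, because $(1-1/b)^b\in[1/4,1/2]$.

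The product $\prod_j(Y_{j,0}-Y_{j,1})$ equals $f$ on the event and vanishes elsewhere. Its factors depend on disjoint coordinates, and their Fourier coefficients have modulus at most $1/b$. So $\mathcal D$ has density at most $\poly(n)$ relative to the uniform distribution, and yet every character $\chi$ has $|\E_{\mathcal D}[f\bar\chi]|\le(8/(3b))^k=n^{-\Omega(\log n)}$.
\end{example}

Our weak learner therefore competes with product functions instead of characters. For the rest of this section fix $g\colon\bbn\to[-1,1]$ and a grid of size $q$. Let $\clip(t)$ be the point of $[-1,1]$ nearest to $t$.

\begin{theorem}[The Restriction Sieve]\label{thm:sieve}
Let $0<\xi,\delta<1$ and $k=\lceil\log(1/\xi)\rceil$. Given the grid and $\NS_\rho(g,\mu)$, Algorithm~\ref{alg:sieve} outputs a function $h\colon\bbn\to[-1,1]$. It makes $\poly(n,q,1/\xi,\rho^{-k},1/\delta)$ oracle calls, and its running time is polynomial in these parameters and $\log b$. Suppose that some nonzero $u=\prod_iu_i$ with $u_i\in H_i$ satisfies
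\begin{equation}\label{eq:promise}
|\ip{T_pg}{u}|\ge4\xi\,\|T_2u\|.
\end{equation}
Then $\ip gh\ge\xi^2$ with probability at least $1-\delta$.
\end{theorem}

We prove the theorem after three lemmata. For a set $C$ and an assignment $z$ to the coordinates outside $C$, let $g_{C,z}(x)=g(x_C,z)$. We regard this restriction as a function on all of $\bbn$, so that restrictions with different sets $C$ lie in the same space. With $C$ a $p$-random set and $z$ drawn from the marginal of $\mu$ on $\bar C$, define
\[Q(\phi,\psi)=\E_{C,z}\big[\ip{g_{C,z}}\phi\,\ip{g_{C,z}}\psi\big],\qquad Q(\phi)=Q(\phi,\phi)\geq0.\]

\begin{lemma}\label{lem:Q}
\begin{enumerate}
\item[(a)] $\sum_jQ(\psi_j)\le1$ for every orthonormal family $(\psi_j)$.
\item[(b)] For $(x,y,C)$ drawn by $\NS_\rho$, the variable $Z=g(x)\phi_C(x)\,g(y)\psi_C(y)$ satisfies $\E[Z]=Q(\phi,\psi)$ and $\E[Z^2]\le\|\phi\|^2\|\psi\|^2$.
\end{enumerate}
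\end{lemma}

\begin{proof}
Part (a) is Bessel's inequality, since $\|g_{C,z}\|\le1$. For (b), condition on $C$ and on $z=x_{\bar C}=y_{\bar C}$. Then $x_C$ and $y_C$ are independent, so the conditional mean of $Z$ is $\ip{g_{C,z}}{\phi_C}\ip{g_{C,z}}{\psi_C}$. As $g_{C,z}$ depends only on the coordinates in $C$, we may replace $\phi_C,\psi_C$ here by $\phi,\psi$. The same independence and $|g|\le1$ bound the conditional second moment by $\|\phi_C\|^2\|\psi_C\|^2\le\|\phi\|^2\|\psi\|^2$.
\end{proof}

The next lemma is the key step. If $Q(\phi)$ is small, then no low-degree function of the remaining coordinates can complete $\phi$ to a function correlated with $T_pg$.

\begin{lemma}\label{lem:key}
Let $\phi$ and $v$ depend on disjoint sets of coordinates, and let $v$ have degree at most $k$. Then
\[\ip{T_pg}{\phi v}^2\le\rho^{-k}\,Q(\phi)\,\|v\|^2.\]
\end{lemma}

\begin{proof}
Let $J$ and $J'$ be the disjoint sets on which $\phi$ and $v$ depend, and put $w=T_{p/\rho}v$. Consider two functions of the random restriction $(C,z)$:
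\[X=\ip{g_{C,z}}\phi=\ip{g_{C,z}}{\phi_C},\qquad Y=w_{\bar C}(z).\]
Averaging over $z$ gives $\E[XY\mid C]=\ip g{\phi_C\,w_{\bar C}}$. The function $\phi_C$ is determined by $C\cap J$ and the function $w_{\bar C}$ by $C\cap J'$, so the two are independent. Also $\bar C$ is $\rho$-random. By (F1)--(F3),
\[\E[XY]=\ip g{(T_p\phi)(T_\rho w)}=\ip g{(T_p\phi)(T_pv)}=\ip{T_pg}{\phi v}.\]
On the other hand $\E[X^2]=Q(\phi)$, and (F3) gives
\[\E[Y^2]=\ip w{T_\rho w}=\sum_{j\le k}(p^2/\rho)^j\|v^{=j}\|^2\le\rho^{-k}\|v\|^2.\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Algorithm~\ref{alg:sieve} builds spaces $V_i$ of functions of $x_1,\dots,x_i$, discarding the directions in which $Q$ is small. Here $V_{i-1}\otimes H_i$ is the span of the products of a function in $V_{i-1}$ and a function in $H_i$. The products of their orthonormal basis elements form an orthonormal basis of it.

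\begin{algorithm}[t]
\caption{The Restriction Sieve.}\label{alg:sieve}
\begin{algorithmic}[1]
\STATE $k\leftarrow\lceil\log(1/\xi)\rceil$, \ $\tau\leftarrow\xi^2\rho^k/(3n)$, \ $V_0\leftarrow$ the constant functions.
\FOR{$i=1,\dots,n$}
\STATE $U_i\leftarrow V_{i-1}\otimes H_i$, with its orthonormal product basis.
\STATE From fresh pairs, compute a symmetric estimate of the matrix of $Q$ on $U_i$, to within $\tau$ in operator norm.\label{st:matrix}
\STATE $V_i\leftarrow$ the span of the orthonormal eigenvectors of the estimate whose eigenvalues exceed $2\tau$.
\STATE If $\dim V_i=0$ or $\dim V_i>1/\tau$, output $0$ and stop.\label{st:abort}
\ENDFOR
\STATE Let $(\psi_j)$ be the basis of $V_n$. Compute an estimate $\hat a$ of the vector $a=(\ip g{T_p\psi_j})_j$, to within $\xi/2$ in Euclidean norm. If $\hat a=0$, output $0$ and stop.\label{st:vector}
\STATE $\psi\leftarrow\sum_j\hat a_j\psi_j/|\hat a|$. Output $h=\clip(2\xi\,T_p\psi)$.
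\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
Suppose that all estimates in step~\ref{st:matrix} have the stated accuracy. If some $V_i$ is zero, take the later spaces to be zero as well. Then $\dim V_i\le1/\tau$ for all $i$. Moreover, for every $u=\prod_iu_i$ with $u_i\in H_i$ and $\|u_i\|=1$, there is $\phi\in V_n$ with $\|\phi\|\le1$ and
\[|\ip{T_pg}{u-\phi}|\le2\xi\,\|T_2u\|.\]
\end{lemma}

\begin{proof}
Every unit vector $\psi\in V_i$ has $Q(\psi)\ge\tau$, so Lemma~\ref{lem:Q}(a) gives the dimension bound. Every $e\in U_i$ orthogonal to $V_i$ has
\begin{equation}\label{eq:light}
Q(e)\le3\tau\|e\|^2.
\end{equation}

Put $\phi_0=1$. Given $\phi_{i-1}\in V_{i-1}$, split the function $\phi_{i-1}u_i\in U_i$ as $\phi_i+e_i$, with $\phi_i\in V_i$ and $e_i\in U_i$ orthogonal to $V_i$. Then $\|\phi_{i-1}\|^2=\|\phi_i\|^2+\|e_i\|^2$. Writing $v_i=\prod_{j>i}u_j$ and telescoping, we obtain
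\[u-\phi_n=\sum_{i=1}^ne_iv_i,\qquad\|\phi_n\|^2+\sum_{i=1}^n\|e_i\|^2=1.\]
We take $\phi=\phi_n$ and treat the low-degree and high-degree parts of the $v_i$ separately.

Since $\|v_i^{\le k}\|\le\|v_i\|=1$, Lemma~\ref{lem:key} and \eqref{eq:light} give
\[\sum_i|\ip{T_pg}{e_iv_i^{\le k}}|\le\sqrt{3\tau\rho^{-k}}\sum_i\|e_i\|\le\sqrt{3n\tau\rho^{-k}}=\xi.\]

The functions $e_iv_i^{>k}$ are pairwise orthogonal. To see this, let $i<j$ and fix $x_{i+1},\dots,x_n$. Then $e_iv_i^{>k}$ becomes a multiple of $e_i$, while $e_jv_j^{>k}$ becomes a member of $V_i$, because $U_j\subseteq V_i\otimes H_{i+1}\otimes\dots\otimes H_j$. Next, each $\|T_2u_j\|$ is at least $1$, so (F1) and (F2) give $\|v_i^{>k}\|\le2^{-k}\|T_2v_i\|\le\xi\|T_2u\|$. Therefore
\[\Big\|\sum_ie_iv_i^{>k}\Big\|^2=\sum_i\|e_i\|^2\|v_i^{>k}\|^2\le\xi^2\|T_2u\|^2.\]
As $\|T_pg\|\le1$, the two parts together contribute at most $\xi+\xi\|T_2u\|\le2\xi\|T_2u\|$.
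\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
We first check that the algorithm can be carried out. By induction, the row vector of basis functions of $V_i$ has the form $A_1(x_1)\cdots A_i(x_i)$. Here $A_j(x_j)$ is an explicit $\dim V_{j-1}\times\dim V_j$ matrix that depends only on the cell of $x_j$. The basis of $U_i$ has the same form with a different last factor. The means $\bar A_j=\E[A_j(x_j)]$ can be computed from the cell masses.

Since the coordinates are independent, the map $\phi\mapsto\phi_C$ replaces $A_j(x_j)$ by $\bar A_j$ for each $j\notin C$. Likewise $T_p$ replaces each $A_j(x_j)$ by $pA_j(x_j)+\rho\bar A_j$. So all the functions we need can be evaluated in time $\poly(n,q,1/\tau,\log b)$.

Step~\ref{st:abort} ensures that $\dim U_i\le q/\tau$. It is therefore enough to estimate each entry in step~\ref{st:matrix} to within $\tau^2/q$, and each entry in step~\ref{st:vector} to within $\xi\sqrt\tau/2$. Each entry is the mean of an observable variable with second moment at most $1$. For step~\ref{st:matrix} this is Lemma~\ref{lem:Q}(b), and for step~\ref{st:vector} the variable is $g(x)(T_p\psi_j)(x)$. By Chebyshev's inequality and a union bound, $\poly(n,q,1/\tau,1/\delta)$ pairs make all the estimates accurate with probability $1-\delta$.

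Assume that they are accurate, and let $u$ satisfy \eqref{eq:promise}. That condition is invariant under scaling, so we may take $\|u_i\|=1$ for all $i$. Lemma~\ref{lem:sweep} gives $\phi\in V_n$ with $\|\phi\|\le1$ and $|\ip{T_pg}\phi|\ge2\xi\|T_2u\|\ge2\xi$. Hence the algorithm does not stop in step~\ref{st:abort}, and $|a|\ge2\xi$. It follows that $\hat a\neq0$ and
\[\ip g{T_p\psi}=\frac{a\cdot\hat a}{|\hat a|}\ge|\hat a|-\frac\xi2\ge|a|-\xi\ge\xi.\]
Finally $\|T_p\psi\|\le1$, and $|t-\clip(t)|\le t^2/4$ for all real $t$. Thus $\ip gh\ge2\xi\cdot\xi-(2\xi)^2/4=\xi^2$.
\end{proof}

\section{Learning combinations of boxes using the Restriction Sieve}\label{sec:learn}

In this section we show that correlation with a box implies condition \eqref{eq:promise}, and then boost. Put
\[\kappa(\rho)=\frac{\log(2/\rho)}{(1-\rho)^2},\]
which is $O(\log(1/\rho))$ for $\rho\le1/2$.

\subsection{Setting the stage}

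The sieve detects correlation with $T_pg$ rather than with $g$. To compensate we apply $T_{1/p}$ to the box. The following bound on the cost involves neither $n$ nor $b$.

\begin{lemma}\label{lem:inverse}
Let $B=A_1\times\dots\times A_n$ have $\mu(B)>0$, and let $a\ge1$. Then $\|T_a\one_B\|\le\mu(B)^{1-a^2/2}$.
\end{lemma}

\begin{proof}
Put $m_i=\mu_i(A_i)$. Then $T_a\one_{A_i}=m_i+a(\one_{A_i}-m_i)$, so
\[\|T_a\one_{A_i}\|^2=m_i^2+a^2m_i(1-m_i)=m_i^2\big(1+a^2(m_i^{-1}-1)\big)\le m_i^{2-a^2}.\]
The last step is Bernoulli's inequality $1+a^2t\le(1+t)^{a^2}$ with $t=m_i^{-1}-1$. Now multiply over $i$, using (F2).
\end{proof}

\subsection{A correlated box yields a weak hypothesis}

\begin{lemma}\label{lem:weak}
Let $0<\gamma<1$ and $\xi=\frac14(\gamma/2)^{2/p^2}$. Run Algorithm~\ref{alg:sieve} on $g\colon\bbn\to[-1,1]$ with a $\beta$-grid of size $q$, where $\beta\le\gamma/(4n\ell)$. It takes time $\poly(n,q,\log b,1/\delta)\cdot(2/\gamma)^{O(\kappa(\rho))}$. If some $\ell$-box $B$ has $|\ip g{\one_B}|\ge\gamma$, then with probability $1-\delta$ its output satisfies $\ip gh\ge\xi^2$.
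\end{lemma}

\begin{proof}
Write $B=A_1\times\dots\times A_n$. Let $A_i'$ be the union of the cells contained in $A_i$, and let $B'=A'_1\times\dots\times A'_n$. An interval meets at most two cells that it does not contain, and these cells are not single points. Hence $\mu_i(A_i\setminus A'_i)\le2\ell\beta$ and $\mu(B\setminus B')\le\gamma/2$. It follows that
\[\mu(B')\ge|\ip g{\one_{B'}}|\ge\gamma/2.\]
The function $u=T_{1/p}\one_{B'}$ is a product of members of the $H_i$, and $|\ip{T_pg}u|=|\ip g{\one_{B'}}|\ge\gamma/2$. Since $1-2/p^2<0$, Lemma~\ref{lem:inverse} gives
\[4\xi\|T_2u\|=4\xi\|T_{2/p}\one_{B'}\|\le4\xi(\gamma/2)^{1-2/p^2}=\gamma/2.\]
So \eqref{eq:promise} holds and Theorem~\ref{thm:sieve} applies. For the running time, $k=O(p^{-2}\log(2/\gamma))$, and therefore $\xi^{-1}\rho^{-k}\le(2/\rho)^k=(2/\gamma)^{O(\kappa(\rho))}$.
\end{proof}

\subsection{From weak hypotheses to an accurate hypothesis}

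We use the iterative approximation of Trevisan, Tulsiani and Vadhan \cite{TTV}, which Feldman \cite{Fel} applied to learning DNF. The additional test against the sign of the current predictor comes from work on agnostic boosting and calibration \cite{KK,GHKRW}. We set $\sign(0)=1$.

\begin{theorem}\label{thm:known}
Let $f\colon\bbn\to\bits$ be arbitrary. Suppose we are given $\NS_\rho(f,\mu)$ and a $\beta$-grid of size $q$, where $\beta\le\eps/(4n\ell(W+1))$. Then with probability $0.9$ we can find $h$ with
\[\Pr[h\ne f]\le\opt_\mu(f;\ell,W)+\eps.\]
The number of oracle calls is at most $\poly(n,q)\cdot(2W/\eps)^{O(\kappa(\rho))}$, whatever the cell masses and the oracle's answers. The running time is polynomial in this bound and $\log b$.
\end{theorem}

\begin{proof}
Let $\gamma=\eps/(W+1)$, take $\xi$ from Lemma~\ref{lem:weak}, and put $\theta=\xi^2\le\gamma$. We maintain a function $P\colon\bbn\to[-1,1]$, initially $0$, for at most $\lfloor\theta^{-2}\rfloor+1$ rounds.

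In each round let $g=(f-P)/2$. Its oracle is simulated by evaluating $P$ on the points received. Let $h_1$ be the output of the sieve on $g$, and let $h_2=-\sign P$. Estimate $\ip g{h_1}$ and $\ip g{h_2}$ to within $\theta/4$. If the estimate for some $h_j$ is at least $3\theta/4$, replace $P$ by $\clip(P+\theta h_j)$ for one such $j$. Otherwise stop. The output is $h=\sign P$.

We allow each round failure probability $\theta^2/20$, so with probability $0.9$ no round fails. Assume this. The cost of evaluating $P$ is additive over the rounds, and the resource bounds follow from Theorem~\ref{thm:sieve} and Lemma~\ref{lem:weak}.

At an update we have $\ip{f-P}{h_j}\ge\theta$. Clipping cannot increase the distance to $f$, so $\|f-P\|^2$ drops by at least $2\theta^2-\theta^2=\theta^2$. It starts at $1$, so the stopping condition is met within the allotted rounds. At that point $\ip g{h_1}<\theta$ and $\ip g{h_2}<\theta$. By Lemma~\ref{lem:weak}, the first inequality implies $|\ip g{\one_B}|<\gamma$ for every $\ell$-box $B$. Thus, for every $F\in\F(\ell,W)$,
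\begin{equation}\label{eq:stop}
\ip{f-P}F\le2W\gamma\qquad\text{and}\qquad\ip fh\ge\E|P|-2\gamma.
\end{equation}

For any real $t$, the function $a\mapsto1-|a|-(1-a)t$ is linear on $[-1,0]$ and on $[0,1]$. Its values at $a=1,0,-1$ are $0$, $1-t$ and $-2t$, so it is at most $2\lambda(t)$ on $[-1,1]$. Taking $a=fP$ and $t=fF$ gives, pointwise,
\[1-|P|\le(f-P)F+2\lambda(fF).\]
Together with \eqref{eq:stop} this yields
\[2\Pr[h\ne f]=1-\ip fh\le\E[1-|P|]+2\gamma\le2\,\E[\lambda(fF)]+2(W+1)\gamma.\]
Taking the infimum over $F$ proves the theorem.
\end{proof}

\section{Locating a grid and learning under an unknown distribution}\label{sec:grid}

We now remove the assumption that a grid is given. Grids found by queries appear in \cite{BK,AS}. Ours is built from a random sample, in the manner of Harms and Yoshida \cite{HY}. The cell masses can only be estimated, so we analyse the algorithm under a nearby product distribution for which the estimates are exact.

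\begin{theorem}\label{thm:general}
Let $\mu$ be an unknown product distribution and let $f\colon\bbn\to\bits$ be arbitrary. With probability $1-\delta$, a hypothesis $h$ with $\Pr_\mu[h\ne f]\le\opt_\mu(f;\ell,W)+\eps$ can be found
\begin{itemize}
\item from $\NS_\rho(f,\mu)$ in time $\poly(n,\ell,\log b,\log(1/\delta))\cdot(2W/\eps)^{O(\kappa(\rho))}$;
\item from $\RW(f,\mu)$ in time $\poly(n,\ell,W,\log b,1/\eps,\log(1/\delta))$.
\end{itemize}
In both cases the number of oracle calls does not depend on $b$.
\end{theorem}

\begin{proof}
Let $\beta=\eps/(8n\ell(W+1))$. Draw $O(\beta^{-2}\log(2n))$ points from $\mu$. On each axis, take as cells the sampled values and the maximal intervals containing no sampled value. There are at most $q=O(\beta^{-2}\log(2n))$ cells per axis. By Lemma~\ref{lem:dkw}, with probability $0.999$ every cell of the second kind has mass at most $\beta/2$.

Let $M$ be the bound on oracle calls in Theorem~\ref{thm:known} for grid size $q$ and accuracy $\eps/2$. Put
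\[\zeta=\min\Big\{\frac\beta2,\ \frac{\eps}{100\,nM(W+2)}\Big\}.\]
Using a second sample and Lemma~\ref{lem:dkw}, compute empirical cell masses that are all within $\zeta/q$ of the true ones, with probability $0.999$. Let $\nu_i$ give each cell its empirical mass and have the same conditional law inside each cell as $\mu_i$. This is well defined because a cell of positive empirical mass has positive true mass. Let $\nu=\nu_1\times\dots\times\nu_n$. The cells and their empirical masses form a $\beta$-grid for $\nu$, and the total variation distance between $\mu$ and $\nu$ is at most $n\zeta$.

Run the algorithm of Theorem~\ref{thm:known} with this grid and accuracy $\eps/2$. If it were given $\NS_\rho(f,\nu)$, then with probability $0.9$ its output would satisfy
\begin{equation}\label{eq:nu}
\Pr_\nu[h\ne f]\le\opt_\nu(f;\ell,W)+\eps/2.
\end{equation}
An oracle answer is a function of $C$ and two independent points. So supplying $\NS_\rho(f,\mu)$ instead changes the probability of \eqref{eq:nu} by at most $2Mn\zeta\le0.02$. Every $F\in\F(\ell,W)$ has $|F|\le W$, and hence $0\le\lambda(fF)\le W+1$. Replacing $\nu$ by $\mu$ on both sides of \eqref{eq:nu} therefore costs at most $(W+2)n\zeta\le\eps/2$.

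The procedure thus succeeds with probability more than $0.8$. For the walk, take $\rho=1/2$ and apply Lemma~\ref{lem:sim}, which loses a further $0.01$. In both cases the confidence is raised to $1-\delta$ as in Section~\ref{sec:tools}.
\end{proof}

The algorithm accesses coordinate values only by comparing them. With unit-cost comparisons, the same proof therefore applies to every product distribution on $\mathbb R^n$.

\section{Applications to learning unions of rectangles}\label{sec:apps}

It remains to bound $\ell$ and $W$ for each class. The set on which a rectangle is true is a $2$-box, and so is the whole domain.

\subsection{Learning majorities and unions of rectangles of any dimension}

\begin{lemma}\label{lem:maj}
If $f$ is an $s$-way \textsc{Majority} of Boolean functions $h_j\in\F(\ell,w)$, then $\opt_\mu(f;\ell,2sw+1)=0$.
\end{lemma}

\begin{proof}
Let $\sigma\in\bits$ be the value of the gate on ties, and put $F=\sigma+2\sum_jh_j$. Then $F\in\F(\ell,2sw+1)$. It takes odd integer values and has the sign of $f$, so $fF\ge1$.
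\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be the union of rectangles that are true on $B_1,\dots,B_s$. The function $F=1-2\sum_j\one_{B_j}$ lies in $\F(2,2s+1)$ and satisfies $fF\ge1$. So $\opt_\mu(f;2,2s+1)=0$.

If the rectangles are disjoint then $F=f$. By Lemma~\ref{lem:maj}, any $s$-way \textsc{Majority} $f'$ of such disjoint unions has $\opt_\mu(f';2,2s(2s+1)+1)=0$. Theorem~\ref{thm:general} now gives both claims.
\end{proof}

\subsection{Learning majorities of parities}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Fixing the truth values of $r$ basic literals on distinct coordinates defines a $2$-box. Their \textsc{Parity} is a signed sum of the indicators of these $2^r$ boxes, so it lies in $\F(2,2^r)$. Apply Lemma~\ref{lem:maj} and Theorem~\ref{thm:general}.
\end{proof}

Every subset of $[b]$ is a union of at most $b$ intervals. Taking $\ell=b$ extends Theorems~\ref{thm:main} and~\ref{thm:parity} to literals that are arbitrary Boolean functions of one coordinate, with $b$ in place of $\log b$ in the running time and a walk whose length is polynomial in $b$.

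\subsection{Learning with arbitrary labels}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
We have seen that a union of $s$ disjoint rectangles lies in $\F(2,2s+1)$. Intersecting a union of $j$ intervals with an interval, or with the complement of an interval, leaves at most $j+1$ intervals. So the leaves of a decision tree with $s$ leaves partition the domain into $s$-boxes, and the tree lies in $\F(s,s)$.

A Boolean function of $t\le\log s$ rectangles, true on $B_1,\dots,B_t$, has the form
\[\sum_{z\in\{0,1\}^t}\pm\prod_{j:z_j=1}\one_{B_j}\prod_{j:z_j=0}(1-\one_{B_j}).\]
Expanding gives $3^t\le s^2$ signed indicators of $(t+1)$-boxes.

Thus $\mathfrak C\subseteq\F(s+1,3s^2)$. Since the members of $\mathfrak C$ are Boolean, $\opt_\mu(f;s+1,3s^2)\le\min_{c\in\mathfrak C}\Pr[c\ne f]$. Apply Theorem~\ref{thm:general}.
\end{proof}

\subsection{Learning from weakly correlated pairs}

A \emph{statistical query of tolerance $t$} to $\NS_\rho$ is a function $\Gamma(x,y,C,f(x),f(y))$ with values in $[-1,1]$. It may be answered by any number within $t$ of $\E[\Gamma]$.

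Under the uniform distribution the grid is known, and our algorithm uses its examples only to estimate means of variables with second moment at most $1$. Truncating such a variable at $\pm1/t$ moves its mean by at most $t$. One query of tolerance $t^2$ therefore estimates the mean to within $2t$. So our algorithm can be implemented with statistical queries, and the two parts of Theorem~\ref{thm:pairs} match up to the constant in the exponent of $s$. The lower bound adapts the argument of Blum \emph{et al.}\ \cite{BFJKMR}, using Roch's decomposition of queries on pairs \cite{Roch}.

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Part (a) follows from the first item of Theorem~\ref{thm:general} and the bounds on $\ell$ and $W$ above.

For (b), let $S$ be uniform among the $D=\binom nk$ sets of $k$ coordinates. Let the target be the parity $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, which is a union of $2^{k-1}$ rectangles. Consider the three families of functions of $(x,y,C)$
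\[(\chi_S(x))_S,\qquad(\chi_S(y))_S,\qquad(\chi_S(x)\chi_S(y))_S.\]
The first two are orthonormal. The third has Gram matrix $(\rho^{|S\triangle S'|})_{S,S'}$, and all its row sums equal $D\Delta$, where
\[\Delta=\E_{S'}\big[\rho^{2|S\setminus S'|}\big]\le\E_{S'}\prod_{i\in S}\big(\rho^2+\one[i\in S']\big)\le\Big(\rho^2+\frac kn\Big)^k\le(2\rho^2)^k\le\rho^k.\]
The second inequality follows by expanding the product and using $\Pr[A\subseteq S']\le(k/n)^{|A|}$. The diagonal entries show that $D\Delta\ge1$. So all three Gram matrices have operator norm at most $D\Delta$. Consequently, for any $G(x,y,C)$ with $|G|\le1$ and any one of the three families, the squared correlation of $G$ with the member indexed by $S$ is at most $\Delta$ on average over $S$.

Every query can be written as
\[\Gamma=\Gamma_0+\Gamma_1f(x)+\Gamma_2f(y)+\Gamma_3f(x)f(y),\]
where the $\Gamma_j$ are functions of $(x,y,C)$ bounded by $1$ in absolute value. Hence $\E_S\big[(\E[\Gamma]-\E[\Gamma_0])^2\big]\le9\Delta$. So $\E[\Gamma_0]$ is a legal answer for all but a $9\Delta/t^2$ fraction of the sets $S$. Let the oracle give this answer whenever it is legal.

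Fix the learner's coins and consider the run in which every answer is $\E[\Gamma_0]$. Its first $m$ queries, and its hypothesis if it halts, do not depend on $S$. The actual run differs from it for at most a $9m\Delta/t^2$ fraction of the sets $S$. By Parseval's identity, a fixed hypothesis has error at most $1/4$ for at most four parities. Averaging over the coins, we obtain
\[\frac23\le\frac{9m\Delta}{t^2}+\frac4D\le\frac{9(m+1)\rho^k}{t^2}.\]
Since $\rho^{-k}=s^{\log(1/\rho)}$, this proves (b).
\end{proof}

\section{Conclusions and future work}

Unions of rectangles can be learned in time $\poly(n,s,\log b,1/\eps)$ with no bound on the dimension and no queries, under any product distribution. The exponents in our running times are large, and we have not tried to optimize them.

Two questions seem natural. First, can \emph{overlapping} rectangles be learned agnostically in polynomial time for constant $\eps$? This is known for $b=2$ with queries \cite{Ghe}, while Theorem~\ref{thm:agnostic} covers only logarithmically many overlapping rectangles. Second, our method relies on coordinates being either kept exactly or resampled completely. Is there a similar result for walks in which every attribute drifts by small steps?

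\end{document}
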